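\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}

\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bby{{\bf \bar{y}}}
\def\bw{{\bf w}}
\def\bd{{\bf d}}
\def\bv{{\bf v}}
\def\REG{\text{REGRET}_T}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\RR}{\mathbf{R}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Online Learning with Preference Feedback:\\ The Regret Bound from One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Shivaswamy and Joachims for the Preference Perceptron, with the same hypotheses and constants. The proof expands one squared norm and reads off the bound. It needs no inductive estimate, no telescoping sum, no learning rate and no separate Cauchy--Schwarz step. It has fewer steps than the earlier proofs we know, but it falls short of a simpler method: the square is the classical distance potential, evaluated once. We also show that the regret bound implies the norm estimate behind the perceptron convergence theorem, so every proof of the former yields the latter.
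\end{abstract}

\section{Introduction}

People who use an interactive system rarely say how good its output was, but they often reveal something they would have liked better. Two typical cases are the following.
\begin{description}
\item[Web Search:] A click on the fourth result suggests a better ranking, with that result moved up.
\item[Machine Translation:] An edit to a translated sentence supplies a better, though perhaps imperfect, translation.
\end{description}
Shivaswamy and Joachims \cite{SJ11} formalized such feedback in a model that they later named coactive learning \cite{SJ12}, and both examples are theirs. Their main theorem bounds the average regret of a perceptron by a noise term plus $O(1/\sqrt{T})$.

Two short routes to this theorem are known. The proof in \cite{SJ11,SJ12} follows Novikoff \cite{Nov62}: it estimates the length of the weight vector, computes its correlation with the user's vector, and compares the two by Cauchy--Schwarz. The length estimate also underlies Blackwell's approachability theorem \cite{Bla56}, and Mohri and Rostamizadeh \cite{MR13} give a compact form of the argument for classification. The second route tracks the squared distance to a multiple of the target vector. It is a textbook proof of perceptron convergence \cite[Sec.~5.5.2]{DHS01} and the standard analysis of online gradient descent \cite{Zin03}, which B\"armann et al.\ \cite{BMPS18} applied to learning linear objectives. It covers the perceptron because predictions do not depend on the learning rate \cite{CT15,Ora19}. This second route is the closest to ours, and we take our square from it. More recent logarithmic regret bounds, such as \cite{Sak26}, concern other algorithms.

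Below we recall the model and the algorithm, state the bound, and compare our proof with these two routes.

\section{Online Preference Learning Model}

The model is that of \cite{SJ11}. In round $t=1,\dots,T$ the learner sees a context $\bx_t\in{\cal X}$ and outputs $\by_t\in{\cal Y}$, and the user answers with $\bby_t\in{\cal Y}$. The user's utility is
\[
U(\bx,\by)=\bw^{*\top}\phi(\bx,\by),
\]
where $\bw^*\in\RR^N$ is hidden from the learner. The feature map $\phi:{\cal X}\times{\cal Y}\to\RR^N$ satisfies $\|\phi(\bx,\by)\|\le R$ in the Euclidean norm, with $R>0$.\footnote{If $R=0$, all utilities and slacks vanish and Theorem~\ref{thm:bound} reads $0\le0$.} As in \cite{SJ11}, the maxima below are assumed to be attained. Ties may be broken in any way.

With $\by_t^*\in\argmax_{\by}U(\bx_t,\by)$, the average regret is
\[
\REG=\frac1T\sum_{t=1}^T\bigl(U(\bx_t,\by_t^*)-U(\bx_t,\by_t)\bigr).
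\]
For $\alpha\in(0,1]$, feedback is called \emph{$\alpha$-informative} with slacks $\xi_t\ge0$ when, in every round,
\begin{equation}
\label{eq:feedback}
U(\bx_t,\bby_t)-U(\bx_t,\by_t)=\alpha\bigl(U(\bx_t,\by_t^*)-U(\bx_t,\by_t)\bigr)-\xi_t .
\end{equation}
In words, the user's answer recovers a fraction $\alpha$ of the lost utility, less an error $\xi_t$.

\section{Algorithm}

Figure~\ref{fig:alg} shows the Preference Perceptron. We write $\bd_t$ for its update in round $t$, so that its weight vector is the sum of all earlier updates.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.7\textwidth}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Let $\bw_t=\sum_{s<t}\bd_s$ \quad (so $\bw_1={\bf 0}$)
\STATE Given $\bx_t$, output $\by_t\in\argmax_{\by\in{\cal Y}}\bw_t^\top\phi(\bx_t,\by)$
\STATE Given $\bby_t$, set $\bd_t=\phi(\bx_t,\bby_t)-\phi(\bx_t,\by_t)$
\ENDFOR
\end{algorithmic}
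\end{minipage}}
\caption{\label{fig:alg} The Preference Perceptron of \cite{SJ11}.}
\end{figure}

\begin{theorem}[Shivaswamy and Joachims \cite{SJ11}]
\label{thm:bound}
If the feedback is $\alpha$-informative, then for every $T\ge1$ the Preference Perceptron satisfies
\begin{equation}
\label{eq:bound}
\REG\le\frac1{\alpha T}\sum_{t=1}^T\xi_t+\frac{2R\|\bw^*\|}{\alpha\sqrt T}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. It takes a vector of length $2R\sqrt T$ in the direction of $\bw^*$, subtracts all the updates, and squares the result. Each hypothesis then handles one kind of term. The radius $R$ bounds the diagonal terms. The choice of $\by_t$ makes the total of the cross terms between updates nonpositive. Condition \eqref{eq:feedback} turns the remaining cross terms into regret.

The same proof covers two known extensions.
\begin{itemize}
\item Exact maximization is unnecessary. The proof uses only that $\bw_t$ scores $\by_t$ at least as high as $\bby_t$. A condition of this kind appears in \cite{GFT14}.
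\item The feedback may be random. Inequality \eqref{eq:gain} in the proof holds on every run, whatever the user does. So if $\bw^*$ is fixed and \eqref{eq:feedback} holds in expectation, even with ``$\ge$'' in place of ``$=$'', then \eqref{eq:bound} holds in expectation. This extension was announced in \cite{SJ11} and proved in \cite{SJ12}.
\end{itemize}

\section{Comparison}

All three proofs begin with the facts $\|\bd_t\|\le2R$ and $\bw_t^\top\bd_t\le0$, and end by substituting \eqref{eq:feedback}. They differ in how they bound $\sum_t\bw^{*\top}\bd_t$.

\paragraph{Length and correlation}
The proof in \cite{SJ11,SJ12} has three stages. An induction gives $\|\bw_{T+1}\|^2\le4R^2T$, a second recursion evaluates $\bw^{*\top}\bw_{T+1}$, and Cauchy--Schwarz joins the results. The single display \eqref{eq:square} replaces all three. It can do so because the length estimate and Cauchy--Schwarz are each proved by expanding a square, and one expansion serves for both.

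\paragraph{Gradient descent}
Adapted to this model, the second route introduces a rate $\eta>0$ and proves
\[
\|\eta\bw_{t+1}-\bw^*\|^2\le\|\eta\bw_t-\bw^*\|^2-2\eta\,\bw^{*\top}\bd_t+4\eta^2R^2 .
\]
It then telescopes to get $\sum_t\bw^{*\top}\bd_t\le\|\bw^*\|^2/(2\eta)+2\eta R^2T$, and optimizes over $\eta$. Our proof omits the recursion, the telescoping and the optimization. Up to scaling, however, \eqref{eq:square} is the telescoped inequality at the best rate. The saving over this route is therefore in bookkeeping only.

\paragraph{What every proof must yield}
The following converse suggests why little else can be removed. It shows that the classical length estimate is a special case of Theorem~\ref{thm:bound}, with the exact constant and for arbitrary sequences of vectors.

\begin{proposition}
\label{prop:converse}
Let $\bd_1,\dots,\bd_T\in\RR^N$ satisfy $\|\bd_t\|\le2R$ and $(\sum_{s<t}\bd_s)^\top\bd_t\le0$ for all $t$, and put $L=\|\sum_t\bd_t\|$. These vectors are the updates in some run of the Preference Perceptron with $1$-informative feedback, and for that run \eqref{eq:bound} is equivalent to $L\le2R\sqrt T$.
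\end{proposition}

This is proved in Appendix~\ref{app:converse} and is not used in the proof of Theorem~\ref{thm:bound}. It describes the content of the theorem and is not a formal lower bound on the length of a proof.

\section{Conclusions}

The regret bound for the Preference Perceptron follows at full strength from the nonnegativity of one square. This removes steps from both known routes. We did not find an argument that is simpler in substance than the distance potential on which it rests.

\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{BMPS18}
A.~B\"armann, A.~Martin, S.~Pokutta, and O.~Schneider.
\newblock An online-learning approach to inverse optimization.
\newblock arXiv:1810.12997, 2018.

\bibitem{Bla56}
D.~Blackwell.
\newblock An analog of the minimax theorem for vector payoffs.
\newblock {\em Pacific Journal of Mathematics}, 6(1):1--8, 1956.

\bibitem{CT15}
S.~Chaudhuri and A.~Tewari.
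\newblock Perceptron like algorithms for online learning to rank.
\newblock arXiv:1508.00842, 2015.

\bibitem{DHS01}
R.~O. Duda, P.~E. Hart, and D.~G. Stork.
\newblock {\em Pattern Classification}.
\newblock Wiley, second edition, 2001.

\bibitem{GFT14}
R.~Goetschalckx, A.~Fern, and P.~Tadepalli.
\newblock Coactive learning for locally optimal problem solving.
\newblock In {\em AAAI}, 2014. arXiv:1404.5511.

\bibitem{MR13}
M.~Mohri and A.~Rostamizadeh.
\newblock Perceptron mistake bounds.
\newblock arXiv:1305.0208, 2013.

\bibitem{Nov62}
A.~B.~J. Novikoff.
\newblock On convergence proofs on perceptrons.
\newblock In {\em Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem{Ora19}
F.~Orabona.
\newblock Online learning: A modern introduction using convex optimization.
\newblock arXiv:1912.13213.

\bibitem{Sak26}
S.~Sakaue.
\newblock Simple projection-free algorithm for contextual recommendation with logarithmic regret and robustness.
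\newblock arXiv:2603.20826, 2026.

\bibitem{SJ11}
P.~K. Shivaswamy and T.~Joachims.
\newblock Online learning with preference feedback.
\newblock arXiv:1111.0712, 2011.

\bibitem{SJ12}
P.~Shivaswamy and T.~Joachims.
\newblock Online structured prediction via coactive learning.
\newblock In {\em ICML}, 2012. arXiv:1205.4213.

\bibitem{Zin03}
M.~Zinkevich.
\newblock Online convex programming and generalized infinitesimal gradient ascent.
\newblock In {\em ICML}, 2003.

\end{thebibliography}
\end{footnotesize}

\appendix

\section{Proof of Theorem \ref{thm:bound}}
\label{app:main}

\begin{proof}
We have $\|\bd_t\|\le2R$ by the triangle inequality, and $\bw_t^\top\bd_t\le0$ by the choice of $\by_t$. Put $B=2R\sqrt T$ and write $\bw^*=\|\bw^*\|\bv$ with $\bv$ a unit vector. Since $\bw_t=\sum_{s<t}\bd_s$,
\begin{equation}
\label{eq:square}
0\le\Bigl\|B\bv-\sum_t\bd_t\Bigr\|^2
=B^2+\underbrace{\sum_t\|\bd_t\|^2}_{\le B^2}
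+\,2\underbrace{\sum_t\bw_t^\top\bd_t}_{\le0}
-\,2B\sum_t\bv^\top\bd_t .
\end{equation}
Hence $\sum_t\bv^\top\bd_t\le B$. Multiplying by $\|\bw^*\|$ gives
\begin{equation}
\label{eq:gain}
\sum_t\bigl(U(\bx_t,\bby_t)-U(\bx_t,\by_t)\bigr)\le2R\sqrt T\,\|\bw^*\| .
\end{equation}
By \eqref{eq:feedback}, the left side is $\alpha T\cdot\REG-\sum_t\xi_t$. Dividing by $\alpha T$ gives \eqref{eq:bound}.
\end{proof}

\section{Proof of Proposition \ref{prop:converse}}
\label{app:converse}

\begin{proof}
We adapt the lower-bound instance of \cite{SJ12}, in which the updates are orthogonal. Take ${\cal X}=\{1,\dots,T\}$, $\bx_t=t$, ${\cal Y}=\{-1,+1\}$ and $\phi(t,y)=y\,\bd_t/2$, so that $\|\phi(t,y)\|\le R$. Break ties in favor of $-1$, and let the user always answer $+1$.

If the updates before round $t$ were $\bd_1,\dots,\bd_{t-1}$, then $\bw_t^\top\bd_t\le0$ by hypothesis. The algorithm therefore outputs $-1$, and its next update is $\phi(t,+1)-\phi(t,-1)=\bd_t$. By induction, the run has the prescribed updates.

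Set $\bw^*=\sum_t\bd_t$. Condition \eqref{eq:feedback} holds with $\alpha=1$ and $\xi_t=U(t,\by_t^*)-U(t,+1)\ge0$, and
\[
T\cdot\REG-\sum_t\xi_t=\sum_t\bw^{*\top}\bd_t=L^2 .
\]
Thus \eqref{eq:bound} reads $L^2\le2R\sqrt T\,L$. As $L\ge0$, this is equivalent to $L\le2R\sqrt T$.
\end{proof}

\end{document}
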